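# Sequentially-Rerandomized Switchback Experiments Without a Stability Assumption: Sharp Limit Theory for Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequentially-rerandomized switchback experiments (SRSB) reassign $N$ units in each of $T$ periods while balancing variables computed from earlier outcomes. The central limit theorems of Zeng et al. (2026) for this design assume that a predictable variance concentrates, require $T\to\infty$, and allow carryover of order at most one. We replace the concentration hypothesis by moment conditions and remove the other two restrictions. Every estimator that is a sum of unit-level terms is shown to lie within Kolmogorov distance $O(N^{-1/2})$ of an explicit law, uniformly in $T$, even when outcomes and balancing variables depend on the unit's entire past. When periods have comparable variances, the normal approximation has error $O(N^{-1/2}+T^{-1})$, and both terms are necessary. For bounded $N$, normality holds under finite memory and can fail under long memory. We also obtain a closed-form variance under carryover, and an estimator of it that is consistent when unit-level effect heterogeneity changes slowly.

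## 1 Introduction

A platform that tests a policy on a fixed set of regions can reassign those regions every day, and yesterday's outcomes usually predict today's. The SRSB design of Zeng et al. (2026) takes advantage of this by redrawing each period's assignment until lagged outcomes and covariates are balanced.

The resulting feedback complicates inference. Theorem 1 (no carryover) and Theorem 2 (first-order carryover) of Zeng et al. prove asymptotic normality under a *stability condition*: a predictable variance, divided by its mean, must tend to one in probability. Three questions remain. First, stability concerns the joint law of the whole adaptive experiment, and it is assumed rather than derived from the algorithm. Second, the theorems give no error bound and do not cover short experiments. Third, under carryover they give no expression for the variance, so they do not show that rerandomization helps.

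We answer these questions for the unblocked and blocked designs.

* Theorem 1 approximates the estimator by a sum of independent terms, with error $CN^{-1/2}$ for every $T$. It permits arbitrary carryover, gives the variance, and has stability as a conclusion.
* Theorem 2 shows that the resulting normal approximation rate, $N^{-1/2}+T^{-1}$, is the exact worst case.
* Theorem 3 and Corollary 1 give asymptotic normality under weaker moment conditions, with no relation imposed between $N$ and $T$.
* Theorem 4 gives feasible confidence intervals.

The main observation is that each unit's own treatment path consists of fair independent coin tosses, and that dependence between units does not build up over time. The variance of any sum of unit-level path functionals is at most $O(\log n)$ times its value under independent units, where $n\ge2$ is the cap on redraws. This factor does not depend on $T$.

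The analysis draws on two literatures. For one-period rerandomization (Morgan and Rubin, 2012), Li, Ding and Rubin (2018) found the Gaussian plus truncated Gaussian limit. Wang and Li (2022, 2023) added approximation bounds and treated selection of the best among several draws. Our approximating law is a convolution of laws of these types. From martingale theory we take the replacement method with a self-bounding step, as in Bolthausen (1982). Random pairing, exponential tilting and martingale representation on the discrete cube are standard devices.

The closest work is Zeng et al. (2026), whose April version we follow for numbering. Its December revision introduces separate rerandomization within blocks and a unit-level Hájek estimator, and its no-carryover theorem still assumes stability. We treat both variants. Dempsey and Huch (2025) allow general lags and a random limiting variance, but assume that the predictable variance converges. Li and Zhao (2026) give sufficient conditions for variance convergence, including limited-range dependence, when new units arrive over time. Zhang, Janson and Murphy (2022) study adaptive sampling of a growing number of i.i.d. units over a fixed horizon.

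Section 2 describes the design and the variance inequality, and Section 3 states the general approximation. Sections 4 and 5 treat experiments without and with carryover. Proofs are in the appendices.

## 2 Setup & Assumptions

### 2.1 The Design

Let $W_{i,t}\in\{0,1\}$ be the treatment of unit $i$ in period $t$. Write $Z_{i,t}=2W_{i,t}-1$, $\mathbf Z_t=(Z_{i,t})_{i\le N}$ and $\mathcal F_t=\sigma(\mathbf Z_1,\dots,\mathbf Z_t)$. Potential outcomes and covariates are fixed.

**Assumption 1.** The outcome $Y_{i,t}$ is a deterministic function of $Z_{i,1:t}$. The balancing vector $H_{i,t}\in\mathbb R^{d_t}$, with $d_t\le d$, is a deterministic function of $Z_{i,1:t-1}$. These functions may vary with $i$ and $t$.

This follows from no anticipation, no spillover, and the definition of balancing variables in Zeng et al.

Fix a blocking depth $r\ge0$, and let $2^{r+1}$ divide $N$. In period $t$, units are grouped by their last $\min(r,t-1)$ treatments into $B_t=2^{\min(r,t-1)}$ blocks $\mathcal G_{t,b}$. A *candidate* treats a uniformly random half of each block, independently across blocks. By induction, every block has size $N/B_t$. The Mahalanobis distance of a candidate $z$ in block $b$ is

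$$q_b=\Big(\sum_{i\in\mathcal G_{t,b}}z_iH_{i,t}\Big)^{\!\top}\Big(\sum_{i\in\mathcal G_{t,b}}(H_{i,t}-\bar H_b)(H_{i,t}-\bar H_b)^\top\Big)^{-1}\Big(\sum_{i\in\mathcal G_{t,b}}z_iH_{i,t}\Big),$$

where $\bar H_b$ is the block mean and a pseudoinverse is used if needed.

Draw $n$ independent candidates and fix a threshold $c>0$. The *joint rule* implements the first candidate with $\max_bq_b<c$ or, failing that, the first minimizer of $\sum_bq_b$. The *blockwise rule* makes this selection separately in each block. Our results hold for either rule. The joint rule with $r=0$ or $r=1$ is Algorithm 1 or 3 of Zeng et al. A period with $d_t=0$ is completely randomized within blocks.

### 2.2 Unit-Additive Estimators

We consider statistics $\sum_iF_i$ with $F_i=F_i(Z_{i,1:T})$. Every function on $\{\pm1\}^T$ has a unique expansion

$$F_i(z)=\mu_i+\sum_{t=1}^Ta_{i,t}(z_{1:t-1})\,z_t. \tag{1}$$

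Here $a_{i,t}$ is half the change in $F_i$ when $z_t$ moves from $-1$ to $1$, averaged uniformly over the later signs. Evaluating along the realized paths, set

$$M=N^{-1/2}\sum_i(F_i-\mu_i)=\sum_{t=1}^TD_t,\qquad D_t=N^{-1/2}\sum_ia_{i,t}Z_{i,t}.$$

**Lemma 1.** *Let $\nu=n^{2^r}$ and $\Lambda=8\log(2\nu)$. Given $\mathcal F_{t-1}$, the law of $\mathbf Z_t$ is symmetric, and $\mathbb E[(a^\top\mathbf Z_t)^2\mid\mathcal F_{t-1}]\le\Lambda|a|^2$ for all $a\in\mathbb R^N$. Each path $Z_{i,1:T}$ is uniform on $\{\pm1\}^T$. For all functions $F_i$,*

$$\operatorname{Var}\Big(\sum_iF_i\Big)\le\Lambda\sum_i\operatorname{Var}(F_i). \tag{2}$$

### 2.3 Moment Conditions

For unit-level quantities $f_i$, define

$$\mathbb E_{t,b}[f]=\frac1N\sum_i\mathbb E[f_i\mid i\in\mathcal G_{t,b}].$$

By Lemma 1, this average can be computed under independent fair coins, without reference to the rerandomization.

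**Assumption 2.** For every $t$ and $b$, the covariance of $H_{\cdot,t}$ under $\mathbb E_{t,b}$ is nonsingular. Its standardized version $h$, with mean zero and identity covariance, satisfies $\mathbb E_{t,b}|h|^4\le K$.

Regress $a_{\cdot,t}$ on $h$ under $\mathbb E_{t,b}$:

$$a_{i,t}=\alpha_{t,b}+\gamma_{t,b}^\top h_{i,t}+\rho_{t,b}\,e_{i,t},\qquad i\in\mathcal G_{t,b}.$$

The residual $e$ has mean zero and variance one, and is uncorrelated with $h$. It is omitted if $\rho_{t,b}=0$. Put

$$\sigma_t^2=\frac1{B_t}\sum_b\big(|\gamma_{t,b}|^2+\rho_{t,b}^2\big),\qquad \sigma_t^2R_t^2=\frac1{B_t}\sum_b|\gamma_{t,b}|^2,$$

with $R_t=0$ if $\sigma_t=0$. The next assumption is needed only for rates.

**Assumption 3.** For every $t$ and $b$, $\mathbb E_{t,b}[e^4]\le K$ and $R_t^2\le1-1/K$. Also $\sum_t\sigma_t^2>0$.

## 3 SRSB Over an Arbitrary Horizon

Apply the period-$t$ selection rule to $n$ artificial candidates. Each consists of $B_t$ independent $\mathcal N(0,I_{d_t})$ vectors, whose squared norms serve as the distances $q_b$. Let $L_{t,b}$ be the first coordinate of the vector selected in block $b$, and let $v_t=\mathbb EL_{t,b}^2$. If $d_t=0$, take the $L_{t,b}$ to be independent standard normals.

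Appendix A shows that $v_t\le1$, strictly if $n\ge2$ and $d_t\ge1$. Take these variables independent across periods, let $\varepsilon_t$ be further independent standard normals, and define

$$D_t^*=\sigma_t\sqrt{1-R_t^2}\,\varepsilon_t+B_t^{-1/2}\sum_b|\gamma_{t,b}|L_{t,b},\qquad M^*=\sum_tD_t^*.$$

The $L_{t,b}$ are uncorrelated by sign symmetry within each block, so

$$s^2:=\operatorname{Var}(M^*)=\sum_{t=1}^T\sigma_t^2\{1-(1-v_t)R_t^2\}. \tag{3}$$

Write $\operatorname{Kol}(X,X')=\sup_x|\mathbb P(X\le x)-\mathbb P(X'\le x)|$, and let $G$ be standard normal.

**Theorem 1.** *Under Assumptions 1–3, there is a constant $C=C(K,d,r,n)$ such that, for all $N$ and $T$,*

$$\operatorname{Kol}(M,M^*)\le \frac{C}{\sqrt N}, \tag{4}$$

$$\mathbb E\Big|\frac1{s^2}\sum_t\mathbb E[D_t^2\mid\mathcal F_{t-1}]-1\Big|\le\frac C{\sqrt N}, \tag{5}$$

$$\operatorname{Kol}(M/s,G)\le C\Big(\frac1{\sqrt N}+\frac{\sum_t\sigma_t^4R_t^4}{(\sum_t\sigma_t^2)^2}\Big). \tag{6}$$

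Bound (5) is a quantitative form of stability. It gives $\operatorname{Var}(M)=s^2\{1+O(N^{-1/2})\}$, so (6) also holds with $s$ replaced by $\operatorname{sd}(M)$ when the latter is positive.

The $\sigma_t$ do not depend on the balancing variables, and $n=1$ gives $v_t=1$. Hence, up to a factor $1+O(N^{-1/2})$, SRSB has no larger variance than complete randomization with the same blocks. This holds whatever the carryover structure.

## 4 SRSB Without Carryover Effects

Let $r=0$ and $Y_{i,t}=Y_{i,t}(W_{i,t})$. Let $\hat\tau$ be the time average of the differences in means, and $\bar\tau$ the sample average treatment effect. Then

$$M=\sqrt N\,T(\hat\tau-\bar\tau),\qquad a_{i,t}=Y_{i,t}(1)+Y_{i,t}(0).$$

Under Assumptions 1–3, bound (5) verifies the stability condition in Theorem 1 of Zeng et al. whenever $N\to\infty$, however slowly. Bound (4) also covers fixed $T$. If $\max_t\sigma_t^2$ is at most a constant times the average of the $\sigma_t^2$, then (6) is $O(N^{-1/2}+T^{-1})$. This order cannot be improved.

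**Theorem 2.** *Fix $r=0$, $d_t=1$, $c>0$ and $n\ge2$. There are constants $c_1>0$ and $N_0$ such that the following hold for every $N\ge N_0$ divisible by four.*

*(a) For every $T\ge\sqrt N$, some experiment has $\operatorname{Kol}(M/\operatorname{sd}(M),G)\ge c_1N^{-1/2}$.*

*(b) Suppose $\mathbb EL_{1,1}^4\ne3v_1^2$, which is true for all sufficiently large $n$. For every $T\ge1$, some experiment has*

$$\operatorname{Kol}(M/\operatorname{sd}(M),G)\ge c_1(N^{-1/2}+T^{-1}).$$

*These experiments have no carryover, a constant effect, $|Y_{i,t}|\le2$ and $\sigma_t=1$. They satisfy Assumptions 1–3 with $K=9$.*

By (a), normality can fail for fixed $N$ as $T\to\infty$. Stability therefore cannot simply be deleted from the hypotheses of Zeng et al. The example uses a balancing rule that depends on $T$ and remembers the first half of the experiment.

## 5 Carryover Effects

### 5.1 Asymptotic Normality

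Consider a sequence of experiments in which $K,d,r,n$ are fixed.

**Theorem 3.** *Suppose Assumptions 1–2 hold, $T\to\infty$, and $\liminf\operatorname{Var}(M)/T>0$. Then $M/\operatorname{sd}(M)\xrightarrow{d}\mathcal N(0,1)$ in each of the following cases.*

*(i) $N\to\infty$ and, with the supremum taken over experiments and periods,*

$$\lim_{A\to\infty}\sup\frac1N\sum_i\mathbb E\big[a_{i,t}^2\mathbf 1\{|a_{i,t}|>A\}\big]=0.$$

*In this case also $\operatorname{Var}(M)/s^2\to1$.*

*(ii) $N$ is arbitrary, $r\le1$, and the $a_{i,t}$ are uniformly bounded. For some fixed $\ell_0\ge1$, both $a_{i,t}$ and $H_{i,t}$ depend only on the unit's previous $\ell_0$ treatments.*

For fixed $m\ge0$, define

$$\hat\tau_{i,t}=2^{m+1}\big(\mathbf 1\{W_{i,t-m:t}=\mathbf 1\}-\mathbf 1\{W_{i,t-m:t}=\mathbf 0\}\big)Y_{i,t},\qquad \tau_{i,t}=Y_{i,t}(\mathbf 1)-Y_{i,t}(\mathbf 0)$$

for $m<t\le T$, and set both to zero otherwise. Let $\hat\tau$ and $\bar\tau$ be their averages over $i$ and $m<t\le T$, and let $\tau_t=N^{-1}\sum_i\tau_{i,t}$. Take $F_i=\sum_t\hat\tau_{i,t}$. For $m=1$, $\hat\tau$ is the stay-group estimator of Zeng et al.

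**Corollary 1.** *Suppose Assumptions 1–2 hold and outcomes are uniformly bounded. Suppose that changing $W_{i,t-j}$ changes $Y_{i,t}$ by at most $\psi_j$, with $\sum_j\psi_j$ uniformly bounded. If $\min(N,T)\to\infty$ and $\liminf NT\operatorname{Var}(\hat\tau)>0$, then*

$$\frac{\hat\tau-\mathbb E\hat\tau}{\operatorname{sd}(\hat\tau)}\xrightarrow{d}\mathcal N(0,1),\qquad \operatorname{Var}(\hat\tau)\sim\frac{s^2}{N(T-m)^2},\qquad|\mathbb E\hat\tau-\bar\tau|\le2\sum_{j>m}\psi_j.$$

*Normality holds without $N\to\infty$ if $r\le1$, carryover has order at most $m$, and $H_{i,t}$ uses only covariates and a fixed number of the most recent outcomes.*

For $m=1$ and first-order carryover, this is the conclusion of Theorem 2 of Zeng et al. without their stability condition. The variance lower bound is the condition $S_T^2=\Omega(T/N)$ that they use to illustrate their hypotheses.

The variance in that case is explicit. Put $Y^+_{i,t}=Y_{i,t}(1,1)+Y_{i,t}(0,0)$ for $2\le t\le T$, and zero otherwise. Expanding the indicators gives

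$$\hat\tau_{i,t}=\tau_{i,t}+(Z_{i,t-1}+Z_{i,t})Y^+_{i,t}+Z_{i,t-1}Z_{i,t}\tau_{i,t},$$

so that

$$a_{i,t}=Y^+_{i,t}+Y^+_{i,t+1}+Z_{i,t-1}\tau_{i,t}.$$

For the blocked design, (3) therefore holds with

$$\sigma_t^2=\operatorname{var}_i(Y^+_{i,t}+Y^+_{i,t+1})+\operatorname{var}_i(\tau_{i,t}),$$

where $\operatorname{var}_i$ is the variance across units with divisor $N$. Without blocking, $\sigma_t^2$ is larger by $\tau_t^2$. The formula for $a_{i,t}$ also shows that balancing variables should predict the next period's outcomes as well as the current ones.

Theorem 3(i) covers the unit-level Hájek estimator too, centered at its mean. Assume bounded outcomes and order-$m$ carryover. Let $\hat\mu_i^w$ average $Y_{i,t}$ over the $J_i^w$ periods with $W_{i,t-m:t}=w\mathbf 1$, an empty average being zero, and take $F_i=T(\hat\mu_i^1-\hat\mu_i^0)$. Changing one treatment moves $\hat\mu_i^w$ by at most $C/(1+J_i^w)$. Since $J_i^w$ dominates a $\operatorname{Binomial}(\lfloor T/(m+1)\rfloor,2^{-m-1})$ variable, $\mathbb Ea_{i,t}^4$ is uniformly bounded.

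### 5.2 Variance Estimation

Choose an integer $\ell\ge1$, and put

$$\chi_t=(-1)^{\lfloor t/\ell\rfloor},\qquad\tilde F_i=\sum_t\chi_t\hat\tau_{i,t},\qquad\hat a_{i,t}=Z_{i,t}\sum_{u=t}^{t+m}\hat\tau_{i,u}.$$

The alternating signs remove slowly varying effects, as in difference-based long-run variance estimation (Wu and Zhao, 2007). Within $\mathcal G_{t,b}$, regress $\hat a_{i,t}$ on an intercept and $H_{i,t}$. Let $\hat\alpha_{t,b}$ and $\hat g_{t,b}$ be the empirical mean and variance of the fitted values. Define

$$\hat s^2=\operatorname{var}_i(\tilde F_i)-\sum_t\frac1{B_t}\sum_b\{\hat\alpha_{t,b}^2+(1-v_t)\hat g_{t,b}\},\qquad \mathcal B=\operatorname{var}_i\Big(\sum_t\chi_t\tau_{i,t}\Big).$$

**Theorem 4.** *Suppose Assumptions 1–2 hold, outcomes are uniformly bounded, and carryover has order at most $m$. Then, with $C$ independent of $N$, $T$ and $\ell$,*

$$\mathbb E|\hat s^2-s^2-\mathcal B|\le C\Big(\frac{T+\mathcal B}{\sqrt N}+\frac T\ell\Big).$$

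*If $\min(N,T,\ell)\to\infty$ and $\liminf NT\operatorname{Var}(\hat\tau)>0$, the Wald interval for $\bar\tau$ with variance estimate $\max(\hat s^2,0)/\{N(T-m)^2\}$ has at least nominal asymptotic coverage. Coverage is asymptotically exact if $\mathcal B=o(T)$.*

If each sequence $t\mapsto\tau_{i,t}-\tau_t$ has total variation at most $V$, summation by parts gives $\mathcal B\le C\ell^2(1+V)^2$. Coverage is then exact when $\ell(1+V)=o(\sqrt T)$, however irregularly $\tau_t$ moves. In contrast, the excess in the prediction-based estimator of Zeng et al. depends on how well $\tau_t$ can be forecast.

## 6 Discussion

Under moment conditions, stability in SRSB follows either from a growing number of units or from finite memory. Without both of these, normality itself can fail.

Our hypotheses are not nested with those of Zeng et al. We use the structure of the algorithm and impose unit-level moment conditions, while their theorem applies to any lag-unbiased design that satisfies their conditions. Our constants depend on $n$, $d$ and $r$, and we have not optimized them. With carryover of infinite order, the limit is centered at $\mathbb E\hat\tau$, so inference for the total effect also requires the bias in Corollary 1 to be negligible. Unequal allocation and spillovers are not covered.

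## A Proof of Lemma 1

Negating every candidate preserves all distances and negates the selected assignment. Thus $\mathbf Z_t$ is conditionally symmetric, $\mathbb P(Z_{i,t}=1\mid\mathcal F_{t-1})=1/2$, and each path is uniform.

A candidate $z$ can be generated by pairing units uniformly at random within blocks and then tossing one fair coin per pair. Since $\cosh x\le e^{x^2/2}$ and $\sum_{\text{pairs}}(a_i-a_{i'})^2\le2|a|^2$,

$$\mathbb Ee^{a^\top z}\le e^{|a|^2}. \tag{7}$$

For $|a|=1$ and an independent $G$, this gives

$$\mathbb Ee^{(a^\top z)^2/8}=\mathbb Ee^{Ga^\top z/2}\le\mathbb Ee^{G^2/4}=\sqrt2.$$

The implemented assignment uses one of $n$ draws in each block. It is therefore one of at most $\nu$ combinations, each distributed as a candidate. Its conditional law is thus at most $\nu$ times the law of a candidate. Jensen's inequality yields $\mathbb E[(a^\top\mathbf Z_t)^2\mid\mathcal F_{t-1}]\le8\log(\sqrt2\nu)\le\Lambda$.

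Finally, (1) and orthogonality of martingale differences give

$$\operatorname{Var}\Big(\sum_iF_i\Big)=\sum_t\mathbb E\Big(\sum_ia_{i,t}Z_{i,t}\Big)^2\le\Lambda\sum_{i,t}\mathbb Ea_{i,t}^2=\Lambda\sum_i\operatorname{Var}(F_i).\qquad\square$$

We also record two facts about the Gaussian candidates. By the same argument, the selected vector has law at most $\nu$ times the standard Gaussian law.

Next, consider the joint rule with $d_t\ge1$. Let $\pi\in(0,1)$ be the probability that a candidate is rejected. Let $m_1<B_td_t<m_0$ be the means of $\sum_bq_b$ given acceptance and given rejection. Then

$$B_td_tv_t\le(1-\pi^n)m_1+\pi^nm_0\le(1-\pi)m_1+\pi m_0=B_td_t.$$

The second inequality is strict for $n\ge2$. The blockwise rule reduces to the case of one block.

## B Proof of Theorem 1

Periods with $\sigma_t=0$ have $D_t=D_t^*=0$ and can be ignored. We use the following one-period estimate, proved in Appendix C.

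**Lemma 2.** *Suppose Assumptions 1–2 hold, $\sigma_t>0$, and $\mathbb E_{t,b}[e^4]\le K$ for all $b$. There are an event $\Omega_t\in\mathcal F_{t-1}$ and an $\mathcal F_{t-1}$-measurable $\zeta_t\ge0$ such that*

$$|\mathbb P(D_t>y\mid\mathcal F_{t-1})-\mathbb P(D_t^*>y)|\le\zeta_te^{-y/\sigma_t}\quad\text{on }\Omega_t,\text{ for all }y\ge0, \tag{8}$$

$$\mathbb E\zeta_t^2+\mathbb P(\Omega_t^c)+\sigma_t^{-2}\mathbb E[D_t^2\mathbf 1_{\Omega_t^c}]\le C/N. \tag{9}$$

Both laws in (8) are symmetric. Integrating against $4y\,dy$ and using (9) gives

$$\mathbb E\big|\mathbb E[D_t^2\mid\mathcal F_{t-1}]-\mathbb ED_t^{*2}\big|\le C\sigma_t^2N^{-1/2}. \tag{10}$$

Since $s^2\ge K^{-1}\sum_t\sigma_t^2$, summing proves (5). From now on, rescale so that $\sum_t\sigma_t^2=1$, and put $\epsilon=N^{-1/2}$ and $\kappa=K^{-1/2}\le1$.

**Step 1: Hybrid sums.** Take the starred variables and $G$ independent of the experiment. By Assumption 3, $D_t^*=\kappa\sigma_tG_t+D_t^{**}$, where $G_t$ is standard normal and independent of $D_t^{**}$. Define

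$$U_t=\sum_{u\le t}D_u+\sum_{u>t}D_u^*+\kappa\epsilon G,\qquad\Delta=\max_t\operatorname{Kol}(U_t,U_0),$$

$$\omega_t^2=\epsilon^2+\sum_{u>t}\sigma_u^2,\qquad p_t=\frac{\sigma_t^2}{\omega_{t-1}^2},\qquad A_t=\sum_{u<t}D_u+\sum_{u>t}D_u^{**}.$$

Then $U_t$ and $U_{t-1}$ equal $A_t+D_t$ and $A_t+D_t^*$, respectively, plus an independent $\mathcal N(0,\kappa^2\omega_t^2)$ variable. Denote the distribution function and density of that variable by $\Phi_t$ and $\phi_t$. For any symmetric $D$,

$$\mathbb E\Phi_t(z-D)=\Phi_t(z)+\int_0^\infty\mathbb P(D>y)\{\phi_t(z+y)-\phi_t(z-y)\}\,dy. \tag{11}$$

We bound $\mathbb P(U_t\le x)-\mathbb P(U_{t-1}\le x)$ by conditioning on $\mathcal F_{t-1}$ and $(D_u^{**})_{u>t}$.

**Step 2: The event $\Omega_t$.** By (8) and (11), the conditional difference is at most $\zeta_tI_t(x-A_t)$ in absolute value, where

$$I_t(z)=\int_0^\infty e^{-y/\sigma_t}|\phi_t(z+y)-\phi_t(z-y)|\,dy.$$

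Write $\omega=\omega_{t-1}\ge\max(\sigma_t,\omega_t)$. We claim that

$$I_t(z)\le Cp_te^{-|z|/(2\omega)}. \tag{12}$$

If $\sigma_t\le\omega_t$, then $\omega\le\sqrt2\omega_t$ and $|\phi_t'(w)|\le C\omega^{-2}e^{-|w|/(2\omega)}$. Hence

$$I_t(z)\le C\omega^{-2}e^{-|z|/(2\omega)}\int_0^\infty ye^{-y/(2\sigma_t)}dy,$$

which gives (12). If $\sigma_t>\omega_t$, then $p_t\ge1/2$ and

$$I_t(z)\le\mathbb Ee^{-|z+\kappa\omega_tG|/(2\omega)}\le e^{-|z|/(2\omega)}\mathbb Ee^{|G|/2},$$

which again gives (12).

The density of $U_0$ is bounded by $C$, so $\mathbb P(|x-U_{t-1}|\le w)\le Cw+2\Delta$. Also, $U_{t-1}-A_t$ is independent of $A_t$ and has mean absolute value at most $\omega$. By Jensen's inequality,

$$\mathbb Ee^{-|x-A_t|/\omega}\le e\,\mathbb Ee^{-|x-U_{t-1}|/\omega}=e\int_0^\infty e^{-w}\,\mathbb P(|x-U_{t-1}|\le w\omega)\,dw\le C(\omega+\Delta).$$

By Cauchy–Schwarz, (9) and (12), the event $\Omega_t$ contributes at most $C\epsilon p_t(\omega_{t-1}+\Delta)^{1/2}$.

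**Step 3: The event $\Omega_t^c$.** The conditional difference is at most one. By Taylor's theorem, it is also at most $C\omega_t^{-2}(\mathbb E[D_t^2\mid\mathcal F_{t-1}]+\sigma_t^2)$. By (9), this event contributes at most $C\epsilon^2\min(1,\sigma_t^2/\omega_t^2)\le2C\epsilon^2p_t$.

**Step 4: Summation.** Since $\sigma_t^2=\omega_{t-1}^2-\omega_t^2$, comparison with integrals gives

$$\sum_tp_t\le\log(1+N),\qquad\sum_tp_t\,\omega_{t-1}^{1/2}\le\int_0^2w^{-3/4}dw<5.$$

Therefore

$$\Delta\le C\epsilon+C\epsilon\log(1+N)\sqrt\Delta+C\epsilon^2\log(1+N).$$

Solving for $\Delta$ yields $\Delta\le C\epsilon+C\epsilon^2\log^2(1+N)\le C\epsilon$.

**Step 5: Removing the added noise.** Let $f(x)=\mathbb P(M\le x)-\mathbb P(M^*\le x)$ and $\delta=\sup|f|$. The density of $M^*$ is bounded by $C$. If $f(x_0)\ge0.9\delta$, then $f\ge0.9\delta-C\epsilon$ on $[x_0,x_0+4\epsilon]$. Since $\mathbb P(|G|\le2)>0.95$,

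$$\Delta\ge\mathbb Ef(x_0+2\epsilon-\kappa\epsilon G)\ge\delta/2-C\epsilon.$$

If instead $f(x_0)\le-0.9\delta$, use $[x_0-4\epsilon,x_0]$ in the same way. This proves (4).

**Step 6: Normal approximation.** The variable $M^*$ is a Gaussian of variance at least $\kappa^2$ plus the independent symmetric terms $B_t^{-1/2}\sum_b|\gamma_{t,b}|L_{t,b}$. By Appendix A, the $t$-th term has fourth moment at most $3\nu\sigma_t^4R_t^4$. Replace these terms one at a time by Gaussians of equal variance. Three moments match, and the distribution function of the Gaussian component has fourth derivative bounded by $C$. The total error is at most $C\sum_t\sigma_t^4R_t^4$. Together with (4), this proves (6). $\square$

## C Proof of Lemma 2

We use Theorem 1.1 of Raič (2019). If independent centered vectors $X_j\in\mathbb R^k$ have covariances summing to $I_k$, and $\mathbf G\sim\mathcal N(0,I_k)$, then for every measurable convex $A$,

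$$\Big|\mathbb P\Big(\sum_jX_j\in A\Big)-\mathbb P(\mathbf G\in A)\Big|\le(42k^{1/4}+16)\sum_j\mathbb E|X_j|^3. \tag{13}$$

We first derive a weighted version for complete randomization.

**Lemma 3.** *Let $p$ be even. Let $x_1,\dots,x_p\in\mathbb R^k$ satisfy $\sum x_i=0$ and $\sum x_ix_i^\top=I_k$, and put $\beta=\sum|x_i|^3$. Let $\xi=\sum z_ix_i$, where $z$ is a uniform balanced sign vector. For measurable convex $A$, $|u|\le2$ and $y\in\mathbb R$,*

$$|\mathbb P(\xi\in A,\,u^\top\xi>y)-\mathbb P(\mathbf G\in A,\,u^\top\mathbf G>y)|\le C_k\beta e^{-y}.$$

*In particular, $|\mathbb P(\xi\in A)-\mathbb P(\mathbf G\in A)|\le C_k\beta$.*

*Proof.* We have $\mathbf 1\{x>y\}=e^x\int_y^\infty e^{-w}\mathbf 1\{y<x\le w\}dw$, and a convex set intersected with a slab is convex. It therefore suffices to prove, for every convex $A$,

$$\big|\mathbb E[e^{u^\top\xi}\mathbf 1_A(\xi)]-e^{|u|^2/2}\,\mathbb P(\mathbf G+u\in A)\big|\le C_k\beta. \tag{14}$$

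Use a random pairing $(i_j,i_j')$ to write $\xi=\sum_j\epsilon_j\delta_j$, with $\delta_j=x_{i_j}-x_{i_j'}$ and independent fair signs $\epsilon_j$. Then $\sum|\delta_j|^3\le4\beta$. Put $Q=\sum\delta_j\delta_j^\top$.

For a unit vector $w$, let $c_i=w^\top x_i$, so that $w^\top(I-Q)w=2\sum_jc_{i_j}c_{i_j'}$. From $\sum c_i=0$ and $\sum c_i^2=1$,

$$\mathbb E(c_{i_1}c_{i_1'})^2\le\frac1{p(p-1)},\qquad\mathbb E[c_{i_1}c_{i_1'}c_{i_2}c_{i_2'}]=\frac{3-6\sum c_i^4}{p(p-1)(p-2)(p-3)},$$

where the second identity is needed only for $p\ge4$. Hence $\mathbb E\{w^\top(I-Q)w\}^2\le C/p$. Polarization gives $\mathbb E\|Q-I\|\le C_kp^{-1/2}$. This is at most $C_k\beta$, because $k\le p^{1/3}\beta^{2/3}$ by Hölder's inequality.

It remains to prove (14) conditionally on the pairing, with $\beta'=\beta+\|Q-I\|$ in place of $\beta$. Both terms in (14) are at most $e^4$, so we may assume that $\beta'$ is below a small constant. With $\theta_j=u^\top\delta_j$,

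$$\mathbb Ee^{u^\top\xi}=\prod_j\cosh\theta_j=e^{|u|^2/2}\{1+O(\beta')\}.$$

Under the law tilted by $e^{u^\top\xi}$, the signs remain independent. The mean and covariance of $\xi$ become

$$\sum_j\delta_j\tanh\theta_j=u+O(\beta'),\qquad\sum_j\delta_j\delta_j^\top(1-\tanh^2\theta_j)=I+O(\beta').$$

These three estimates use $|\log\cosh\theta-\theta^2/2|\le|\theta|^3$, $|\tanh\theta-\theta|\le\theta^2$ and $\tanh^2\theta\le|\theta|$. By (13), the tilted law is within $O(\beta)$ on convex sets of the Gaussian with these moments. That Gaussian is within $O(\beta')$ of $\mathcal N(u,I)$ in total variation. This proves (14). $\square$

We now prove Lemma 2, omitting the index $t$.

**Step 1: Empirical moments.** In block $b$, put $x_i=(h_i,e_i)$. Let $\bar x_b$ and $S_b$ be the block averages of $x_i$ and $x_ix_i^\top$. Since the block size $p=N/B$ is fixed, their entries are sums of unit-level functions. Their means are $0$ and $I$. By (2) and the fourth moment bounds,

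$$\eta:=\sum_b(|\bar x_b|+\|S_b-I\|)\quad\text{satisfies}\quad\mathbb E\eta^2\le C/N.$$

Let $\Omega=\{\eta\le\eta_0\}$ for a small constant $\eta_0$, so that $\mathbb P(\Omega^c)\le C/N$. The intercepts $\alpha_b$ cancel from $D$, and Lemma 1 gives $\mathbb E[D^2\mid\mathcal F_{t-1}]\le\Lambda\sigma^2(1+\eta)$. On $\Omega^c$ this is at most $C\sigma^2\eta^2$. This bounds the last two terms of (9).

**Step 2: Standardization.** On $\Omega$, take the Cholesky factorization $S_b-\bar x_b\bar x_b^\top=\Gamma_b\Gamma_b^\top$, for which $\|\Gamma_b-I\|\le C\eta$. The vectors $\tilde x_i=p^{-1/2}\Gamma_b^{-1}(x_i-\bar x_b)$ satisfy the conditions of Lemma 3. By Cauchy–Schwarz, $\beta_b=\sum_{i\in\mathcal G_b}|\tilde x_i|^3$ obeys

$$\beta_b^2\le(d+1)\sum_{i\in\mathcal G_b}|\tilde x_i|^4\le Cp^{-2}\sum_{i\in\mathcal G_b}|x_i|^4.$$

Thus $\mathbb E[\beta_b^2\mathbf 1_\Omega]\le C/N$.

For candidate $j$, let $\xi_b^{(j)}=\sum_{i\in\mathcal G_b}z_i^{(j)}\tilde x_i$. Given $\mathcal F_{t-1}$, these $nB$ vectors are independent. Because $\Gamma_b$ is lower triangular, the distance $q_b^{(j)}$ is the squared norm of the first $d_t$ coordinates of $\xi_b^{(j)}$. If $J_b$ is the index selected in block $b$, then

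$$D/\sigma=\sum_b\hat u_b^\top\xi_b^{(J_b)},\qquad\hat u_b=\Gamma_b^\top u_b,\qquad u_b=\frac{(\gamma_b,\rho_b)}{\sigma\sqrt B}.$$

The concatenated vectors satisfy $|u|=1$ and $\delta:=|\hat u-u|\le C\eta\le1/2$.

**Step 3: Gaussian candidates.** Fix indices $(j_b)$ and consider the event

$$\{J_b=j_b\text{ for all }b\}\cap\Big\{\sum_b\hat u_b^\top\xi_b^{(j_b)}>y\Big\}.$$

Replace the $nB$ vectors by independent standard Gaussians, one at a time. With the others held fixed, the selection depends on $\xi_b^{(j)}$ only through comparisons of $q_b^{(j)}$ with at most $n$ numbers. The first event is therefore a disjoint union of at most $2n+1$ differences of nested convex sets. This description includes ties.

Suppose $j\ne j_b$. The unweighted bound in Lemma 3 shows that the replacement costs at most $C\beta_b$ times the probability of the second event. By (7), that probability is at most $Ce^{-y}$.

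Suppose $j=j_b$, and let $w$ be the sum of the terms from the other blocks. The weighted bound gives a cost of at most $C\beta_b\,\mathbb Ee^{-(y-w)}\le C\beta_be^{-y}$, again by (7).

Summing over replacements and over $(j_b)$ gives a total error of at most $Ce^{-y}\sum_b\beta_b$.

**Step 4: Deterministic coefficients.** The selected Gaussian vector has law at most $\nu$ times that of a standard Gaussian $\mathbf G$. Replacing $\hat u$ by $u$ therefore costs at most $\nu$ times the probability that exactly one of $u^\top\mathbf G$ and $\hat u^\top\mathbf G$ exceeds $y$.

Write these two variables as $G_1$ and $\lambda G_1+\mu G_2$, with $G_1,G_2$ independent standard normals and $|\lambda-1|,|\mu|\le\delta$. On the event in question, $G_1$ lies between $y$ and $(y-\mu G_2)/\lambda$. For $y\ge0$, this interval has length at most $2\delta(y+|G_2|)$ and left endpoint at least $2y/3-|G_2|$. The normal density at $x$ is at most $Ce^{-3x}$. The cost is thus at most

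$$C\delta e^{-2y}\,\mathbb E[(y+|G_2|)e^{3|G_2|}]\le C\eta e^{-y}.$$

In the Gaussian model, the residual coordinates are independent of the selection. The selection is also invariant under a common rotation, within a block, of the balancing coordinates of all candidates. The final variable therefore has the law of $D^*/\sigma$. Taking $\zeta=C(\eta+\sum_b\beta_b)\mathbf 1_\Omega$ proves (8) and (9). $\square$

## D Proof of Theorem 2

Give each of the four values of $(g_i,y_i)\in\{\pm1\}^2$ to $N/4$ units as covariates, and let $Y_{i,t}(w)=y_i/2+w$. Then $D_t=N^{-1/2}y^\top\mathbf Z_t$ and $\sigma_t=1$. Past treatments can be recovered from outcomes and covariates. Write $v=v_1<1$.

Both examples use the inequality

$$|\mathbb E\varphi(X)-\mathbb E\varphi(X')|\le\operatorname{Kol}(X,X')\int|\varphi'|. \tag{15}$$

We take $\varphi(x)=\int\sin(ux)w(u)du$ or $\int\cos(ux)w(u)du$, where $w\ge0$ is a nonzero smooth function supported in $[u_0/2,u_0]$. These are Schwartz functions, so $\int|\varphi'|<\infty$.

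**Step 1: An example for long horizons.** Fix any $c_0>0$ and suppose $T\ge c_0\sqrt N$, with $N$ large. Choose an odd $T_1\in[T/4,3T/4]$. Put $T_2=T-T_1$ and $\varsigma_i=\operatorname{sign}(\sum_{t\le T_1}Z_{i,t})$.

For $t\le T_1$, let $H_{i,t}=g_i$. For $t>T_1$, let $H_{i,t}=H_i$, where $H_i=y_i$ if $g_i=1$ and $H_i=\varsigma_i$ if $g_i=-1$. Then $|h|=1$, $|e|\le\sqrt3$ and $R_t^2\in\{0,1/4\}$, so the assumptions hold.

Split $M/\sqrt T=M_1+M_2$ at time $T_1$. The first phase has i.i.d. symmetric assignments, and so does the second phase given the first. By (7) and the domination in Appendix A, all conditional moments of $D_t$ are bounded. In particular $\mathbb EM_1^6\le C$. Define

$$U=\frac1N\sum_{g_i=-1}y_i\varsigma_i,\qquad\bar H=\frac1N\sum_{g_i=-1}\varsigma_i.$$

Both are bounded by $1/2$ in absolute value. By (2), both have $L^2$ norm $O(N^{-1/2})$.

**Step 2: The conditional variance.** Consider one period with a fixed $\pm1$ balancing vector whose two level sets each have size at least $N/4$. Let $\Sigma$ be the covariance matrix of the assignment. By permutation symmetry, its off-diagonal entries depend only on the level sets of the two units.

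The sum of the signs in a level set has variance between $0$ and $\Lambda N$, so the within-level off-diagonal entries are $O(1/N)$. Thus $\Sigma$ acts as a scalar $1+O(1/N)$ on vectors that are supported on one level set and sum to zero. It annihilates constants.

The centered balancing vector is the remaining eigenvector. Its eigenvalue $\lambda$ depends only on the unordered pair of level-set sizes. Apply (10) to this one-period experiment with $a=H$, noting that (10) needs no bound on $R_t^2$. This gives $\lambda=v+O(N^{-1/2})$ uniformly.

In the second phase, the squared empirical correlation of $y$ and $H$ is $(1/2+U)^2/(1-\bar H^2)$. Hence

$$\mathcal V:=\operatorname{Var}(M_2\mid\mathcal F_{T_1})=\frac{T_2}T\Big\{1-(1-\lambda)\frac{(1/2+U)^2}{1-\bar H^2}\Big\}+O(1/N).$$

Let a prime denote evaluation at the negated first-phase path. Negation preserves the law of that path, negates $M_1$, $U$ and $\bar H$, and fixes $\lambda$. Therefore

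$$\mathcal V-\mathcal V'=-2(1-v)\frac{T_2}TU+O\big(N^{-1/2}|U|+\bar H^2|U|+N^{-1}\big). \tag{16}$$

In particular, $\|\mathcal V-\mathcal V'\|_2=O(N^{-1/2})$.

**Step 3: Skewness.** For $t\le T_1$, independence across periods gives $\mathbb E[\varsigma_i\mid\mathbf Z_t]=\mu Z_{i,t}$, where

$$T_1\mu=\mathbb E\Big|\sum_{t\le T_1}Z_{i,t}\Big|\ge\sqrt{T_1/3}.$$

Let $y_-$ be the restriction of $y$ to $\{g_i=-1\}$. With the first-phase matrix $\Sigma$, Step 2 gives $y_-^\top\Sigma y=N/2+O(1)$. Hence

$$\mathbb E[M_1U]=\frac{T_1\mu}{N\sqrt{NT}}\,y_-^\top\Sigma y\ge c_2N^{-1/2}.$$

Hölder's inequality gives $\mathbb E|M_1\bar H^2U|\le\|M_1\|_4\|\bar H^2\|_4\|U\|_2=O(N^{-3/4})$. By (16), for large $N$,

$$\mathbb E[M_1(\mathcal V-\mathcal V')]\le-c_3N^{-1/2}.$$

For $0<u\le1$, Taylor expansion of each second-phase factor gives

$$\Psi:=\mathbb E[e^{\mathrm iuM_2}\mid\mathcal F_{T_1}]=e^{-u^2\mathcal V/2}+O(u^4/T),$$

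and $\Psi$ is real. Consequently,

$$\begin{aligned}\mathbb E\sin(uM/\sqrt T)&=\tfrac12\mathbb E[\sin(uM_1)(\Psi-\Psi')]\\&=-\frac{u^3}4\mathbb E[M_1(\mathcal V-\mathcal V')]+O\{u^5(N^{-1/2}+T^{-1})\}.\end{aligned}$$

This is at least $c_4u^3N^{-1/2}$ for $u\le u_0$, where $u_0$ depends only on $c_0$, $c$ and $n$. The sine test function has mean zero under every centered normal law. Now (15) gives a lower bound of order $N^{-1/2}$. Taking $c_0=1$ proves (a).

**Step 4: An example for short horizons.** Take $H_{i,t}=g_i+y_i$ throughout. Then $R_t^2=1/2$, both $h$ and $e$ have fourth moment $2$, and $M^*=\sum_t(\varepsilon_t+L_{t,1})/\sqrt2$. Under the hypothesis of (b), the standardized summand has fourth cumulant $\kappa_4\ne0$. Uniformly for small $u$ and $T\ge1$,

$$\log\mathbb E\cos(uM^*/s)=-\frac{u^2}2+\frac{\kappa_4u^4}{24T}+O(u^6/T^2).$$

The cosine test function in (15) gives $\operatorname{Kol}(M^*/s,G)\ge c_5/T$. By (4) and (5),

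$$\operatorname{Kol}(M/\operatorname{sd}(M),G)\ge c_5/T-CN^{-1/2}.$$

This proves (b) for $T\le c_0\sqrt N$ if $c_0$ is small enough. Steps 1–3 cover all larger $T$.

Finally, as $n\to\infty$, the moments of $L_{1,1}$ converge to those of a standard normal truncated to $[-\sqrt c,\sqrt c]$. Indeed, the fallback has probability $\pi^n$, and it selects a value no larger in magnitude than the first rejected draw. For the truncated moments $m_2$ and $m_4$, integration by parts gives

$$m_4-3m_2^2=(1-m_2)(3m_2-c).$$

This is negative, because $m_2<1$ and the truncated density is strictly decreasing in $|x|$. The hypothesis of (b) therefore holds for large $n$. $\square$

## E Proof of Theorem 3 and Corollary 1

**Case (i).** We perturb the coefficients so that Theorem 1 applies. Fix $\delta\in(0,1)$, and choose $A$ so that the supremum in (i) is at most $\delta^2$. On $\{i\in\mathcal G_{t,b}\}$, set

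$$a_{i,t}'=a_{i,t}\mathbf 1\{|a_{i,t}|\le A\}+\delta\vartheta_{i,t,b},$$

with deterministic signs $\vartheta_{i,t,b}$ chosen as follows.

Fix $t$ and $b$, and temporarily draw the signs independently and uniformly. For any $f$ with $\mathbb E_{t,b}f^2=1$, the mean of $(\mathbb E_{t,b}[f\vartheta])^2$ over the signs is at most $1/N$. Apply this to the constant function and to the coordinates of $h$. The cross term with the truncated coefficient averages to zero. The residual variance of $a'$ therefore has mean at least $\delta^2\{1-(d+1)/N\}$. For $N\ge2(d+1)$, we can fix signs that make it at least $\delta^2/2$.

Since $|a'|\le A+1$, Assumption 2 bounds the $L^4$ norm of the residual by $(A+1)(2+K^{1/4})$. The statistic $M'$ defined from $a'$ through (1) thus satisfies Assumption 3, with a constant depending on $\delta$. Also $\delta^2/2\le\sigma_t'^2\le(A+1)^2$. Theorem 1 gives $M'/s'\xrightarrow{d}\mathcal N(0,1)$ and $\operatorname{sd}(M')/s'\to1$.

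We have $N^{-1}\sum_i\mathbb E(a_{i,t}-a_{i,t}')^2\le4\delta^2$. By Lemma 1, $\|M-M'\|_2\le2\delta\sqrt{\Lambda T}$. Moreover,

$$s^2=\sum_tB_t^{-1}\sum_b(\rho_{t,b}^2+v_t|\gamma_{t,b}|^2)$$

is a squared seminorm of the array $a$, bounded by $N^{-1}\sum_{i,t}\mathbb Ea_{i,t}^2$. Hence $|s-s'|\le2\delta\sqrt T$. Since $\operatorname{sd}(M)/\sqrt T$ is eventually bounded below, letting $\delta\to0$ proves both claims.

**Case (ii).** Every subsequence has a further subsequence on which $N\to\infty$ or $N$ is constant. Case (i) handles the former. For constant $N$ we use Doeblin's argument.

The states $(\mathbf Z_{t-\ell_0+1},\dots,\mathbf Z_t)$ form a time-inhomogeneous Markov chain. Every assignment that halves the current blocks has conditional probability at least $2^{-Nn}$, since all $n$ candidates may equal it.

For $r=0$, any balanced vector can follow any other. For $r=1$, one balanced vector can follow another exactly when they are orthogonal. Suppose $z'$ arises from $z$ by swapping two opposite entries $i$ and $j$. Choose $w$ that halves both blocks of $z$ and has $w_i=w_j=1$. Then $w$ is orthogonal to both $z$ and $z'$, so a swap takes two steps. Any two balanced vectors differ by at most $N/2$ swaps. Adding back-and-forth steps, we can join them in exactly $N$ steps.

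For either value of $r$, one fixed state is thus reached from every state in $N+\ell_0$ steps with probability at least $2^{-Nn(N+\ell_0)}$. Covariances of bounded functions of the states therefore decay geometrically, uniformly in time. Each $\mathbb E[D_t^2\mid\mathcal F_{t-1}]$ is such a function, so their sum has variance $O(T)$. Its mean is $\operatorname{Var}(M)$, which is at least a constant times $T$.

It follows that the predictable variance divided by $\operatorname{Var}(M)$ tends to one in probability. The $D_t$ are bounded, so Lindeberg's condition holds. These are the two hypotheses of the martingale central limit theorem with constant limiting variance (Hall and Heyde, 1980, Corollary 3.1). This proves (ii).

**Corollary 1.** Let $|Y_{i,t}|\le C_Y$. Changing $Z_{i,t}$ changes $\hat\tau_{i,u}$ by at most $2^{m+2}C_Y$ for $t\le u\le t+m$, and by at most $2^{m+1}\psi_{u-t}$ for later $u$. Hence the $a_{i,t}$ are uniformly bounded, and Theorem 3(i) applies. Under the additional finite-memory conditions, Theorem 3(ii) applies.

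By Lemma 1,

$$\mathbb E\hat\tau_{i,t}=\mathbb E[Y_{i,t}\mid W_{i,t-m:t}=\mathbf 1]-\mathbb E[Y_{i,t}\mid W_{i,t-m:t}=\mathbf 0].$$

Changing the earlier treatments one at a time gives the bias bound. $\square$

## F Proof of Theorem 4

By (1) and (3),

$$s^2=\frac1N\sum_i\operatorname{Var}(F_i)-\sum_t\frac1{B_t}\sum_b\{\alpha_{t,b}^2+(1-v_t)|\gamma_{t,b}|^2\}. \tag{17}$$

**Step 1: The first term.** For each unit, the sequence $\hat\tau_{i,t}$ is bounded and $m$-dependent. Only $O(T/\ell)$ pairs of periods within distance $m$ have different signs $\chi_t$. Hence $|\operatorname{Var}\tilde F_i-\operatorname{Var}F_i|\le CT/\ell$.

Put $X_i=\tilde F_i-\mathbb E\tilde F_i$ and $\theta_i=\sum_t\chi_t(\tau_{i,t}-\tau_t)$. By $m$-dependence, $\mathbb EX_i^4\le CT^2$. We have

$$\operatorname{var}_i(\tilde F_i)=\frac1N\sum_iX_i^2-\bar X^2+\frac2N\sum_iX_i\theta_i+\mathcal B.$$

Apply (2) to each random term. The first has standard deviation at most $CT/\sqrt N$. The second satisfies $\mathbb E\bar X^2\le CT/N$. The third has mean zero and standard deviation at most $C\sqrt{T\mathcal B/N}$. Therefore

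$$\mathbb E\Big|\operatorname{var}_i(\tilde F_i)-\frac1N\sum_i\operatorname{Var}(F_i)-\mathcal B\Big|\le C\Big(\frac{T+\mathcal B}{\sqrt N}+\frac T\ell\Big).$$

**Step 2: The regression terms.** Only $\hat\tau_{i,t},\dots,\hat\tau_{i,t+m}$ depend on $Z_{i,t}$, so

$$\mathbb E[\hat a_{i,t}\mid Z_{i,1:t-1}]=\mathbb E[Z_{i,t}F_i\mid Z_{i,1:t-1}]=a_{i,t}.$$

The block averages of $\hat a$, $\hat ah$, $h$ and $hh^\top$ thus have means $\alpha_{t,b}$, $\gamma_{t,b}$, $0$ and $I$. By (2), their entries have variance $O(1/N)$.

The quantities $\hat\alpha_{t,b}^2$ and $\hat g_{t,b}$ are bounded by $\max_i\hat a_{i,t}^2\le C$. In a fixed neighborhood of the means just listed, they are Lipschitz functions of the block averages. Hence

$$\mathbb E|\hat\alpha_{t,b}^2-\alpha_{t,b}^2|+\mathbb E\big|\hat g_{t,b}-|\gamma_{t,b}|^2\big|\le CN^{-1/2}.$$

Summing over $t$ and using (17) proves the stated bound.

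**Step 3: Coverage.** By Corollary 1, $s^2/T$ is eventually bounded below and $\sqrt N(T-m)(\hat\tau-\bar\tau)/s\xrightarrow{d}\mathcal N(0,1)$. The bound just proved gives $\hat s^2/(s^2+\mathcal B)\to1$ in probability. Since $\mathcal B\ge0$, both coverage statements follow. $\square$
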